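# A SHORT PROOF OF AVERAGE OPTIMALITY FOR RISK-SENSITIVE CONTROL WITH GENERAL STATE SPACE

Claude

*Autonomous unpublished manuscript*

We give a short proof of a theorem of Jaśkiewicz on risk-averse control of Markov processes on a Borel state space. The model has compact action sets and nonnegative, possibly unbounded costs, and it satisfies the usual weak or setwise continuity conditions. The theorem yields a solution to the average cost optimality inequality and an optimal stationary policy, provided that some policy has finite average cost and the relative values of an auxiliary discounted game are pointwise bounded. We obtain the solution as the limit of an increasing recursion. No contraction principle, Tauberian theorem or Fatou lemma for varying measures is used, and one argument covers both types of continuity.

## 1. Introduction and the model

The subject of this note is Theorem 1 of Jaśkiewicz [10]. It states that the risk-sensitive average cost optimality inequality has a solution, and that a stationary policy is optimal. The hypotheses are a finiteness assumption (**G**), a boundedness assumption (**B**), and either of two compactness–continuity assumptions, (**W**) and (**S**). We prove the theorem in full. In particular, (**B**) is imposed on the value of a discounted game, exactly as in [10].

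The theorem extends the work of Hernández-Hernández and Marcus [8] on countable models and of Schäl [12] on risk-neutral ones. Its proof in [10] has three stages. First, a discounted equation is solved for each truncated cost by the fixed point argument of Di Masi and Stettner [5], the truncation is removed, and the solution is identified with the value of the game. Second, an entropy estimate over finite horizons and the Hardy–Littlewood theorem relate that value to the average cost. Third, one takes a lower limit of the relative values $h_\beta$ as the discount factor $\beta$ tends to $1$. This last stage is done separately for (**W**) and (**S**), with two Fatou lemmas for varying measures.

Cavazos-Cadena and Salem-Silva [4] later studied the optimality inequality by dynamic programming, with an analytic derivation of the Tauberian relation. They too start from the discounted equations for truncated costs. Both papers are surveyed in [1], Section 2.3.

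The main simplification here is that no limit is taken in the equations satisfied by the functions $h_\beta$. With $T$ denoting the dynamic programming operator, we set

$$g_0=0,\qquad g_{k+1}=\bigl(T(\beta_k g_k)-l_k\bigr)^+,$$

where $\beta_k\uparrow1$ and $\{l_k\}$ is a suitable nonincreasing sequence. The functions $g_k$ increase, so their limit inherits their regularity and solves the optimality inequality. The functions $h_\beta$ serve only as upper bounds, which show that the limit is finite. The first two stages also become shorter. A single increasing recursion solves the discounted equation, and the inequality $t^\beta\le1+t$ compares its solution with the average cost.

Several ideas are borrowed. The identification of the game value in Lemma 2 follows [8, 10], and Lemma 1 is standard [11]. Feinberg, Kasyanov and Zadoianchuk [7] treat the risk-neutral case with the upper limit in (6) and the lower limit in Condition (**B′**) below. They also approximate the lower limit of the relative values monotonically from below. Iteration of an operator truncated at zero is known from finite energy games [2], and its limit is analogous to the available storage of Willems [13].

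After describing the model, we collect the continuity assumptions and define the game in Section 2. Section 3 treats the discounted problem, Section 4 proves the theorem, and Section 5 comments on the proof. The Appendix contains the two classical tools we need: the measurable selection theorem, which is quoted, and the entropy inequality, which is proved.

The model consists of the following data.

(i) The *state space* $X$ and the *action space* $A$ are nonempty Borel subsets of Polish spaces.

(ii) The set $K\subset X\times A$ is Borel, and each section $A(x)=\{a:(x,a)\in K\}$ is nonempty and compact.

(iii) The *transition law* $q$ is a Borel stochastic kernel on $X$ given $K$.

(iv) The *cost* $c:K\to[0,+\infty]$ is Borel.

A *policy* $\pi=\{\pi_k\}$ draws the action $a_k\in A(x_k)$ from a Borel kernel $\pi_k(\cdot|\eta_k)$, where $\eta_k=(x_0,a_0,\ldots,x_k)$ is the history. The set of policies is $\Pi$. The set $F$ of *stationary policies* consists of the Borel maps $f:X\to A$ with $f(x)\in A(x)$. We write $E_x^\pi$ for expectation under $\pi$ when $x_0=x$.

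Fix any risk factor $\gamma>0$. All assumptions refer to this $\gamma$. Put $S_0=0$ and

$$S_n=\gamma\sum_{k=0}^{n-1}c(x_k,a_k),\qquad J(x,\pi)=\limsup_{n\to\infty}\frac1{\gamma n}\log E_x^\pi e^{S_n}.$$

We need the average cost $J$ to be finite for just one state and one policy:

$$\rho:=\inf_{x\in X}\inf_{\pi\in\Pi}J(x,\pi)<+\infty.\tag{G}$$

## 2. Preliminaries

One of the following two conditions is assumed from now on.

CONDITION (**S**). For every $x\in X$, the function $c(x,\cdot)$ is lower semicontinuous on $A(x)$, and $q(D|x,\cdot)$ is continuous on $A(x)$ for each Borel set $D\subset X$.

CONDITION (**W**). The set-valued map $x\mapsto A(x)$ is upper semicontinuous, $c$ is lower semicontinuous on $K$, and $(x,a)\mapsto\int u(y)\,q(dy|x,a)$ is continuous on $K$ for each bounded continuous $u$.

Let $U$ be the class of functions $u:X\to[0,+\infty]$ that are lower semicontinuous under (**W**), or Borel under (**S**). This class is closed under increasing limits. It is also closed under the maps $u\mapsto\beta u$, $u\mapsto\min\{t,u\}$ and $u\mapsto(u-t)^+$, for real $\beta>0$ and $t\ge0$.

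For Borel $u:X\to[0,+\infty]$, define

$$T_au(x)=\gamma c(x,a)+\log\int_Xe^{u(y)}q(dy|x,a),\qquad Tu(x)=\inf_{a\in A(x)}T_au(x).\tag{1}$$

The operator $T$ is monotone, and $T(u+t)=Tu+t$ for constants $t\ge0$.

LEMMA 1. (a) *If $u\in U$, then $Tu\in U$, and some $f\in F$ attains the infimum in* (1) *at every $x$.*

(b) *If $u_n\in U$ and $u_n\uparrow u$, then $Tu_n\uparrow Tu$.*

PROOF. (a) The function $e^u$ is an increasing limit of bounded continuous functions under (**W**), and of simple functions under (**S**). Hence the nonnegative Borel function $(x,a)\mapsto T_au(x)$ is lower semicontinuous on $K$ in the first case, and in $a$ in the second. Now apply Lemma A of the Appendix.

(b) Fix $x$ and let $t=\lim_nTu_n(x)$, so that $t\le Tu(x)$. The sets $\{a\in A(x):T_au_n(x)\le t\}$ are nonempty, compact and decreasing in $n$. They therefore have a common point $a$. Monotone convergence for the measure $q(\cdot|x,a)$ gives $Tu(x)\le T_au(x)\le t$. □

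We next recall the game in terms of which Condition (**B**) is stated. The relative entropy of two probability measures is $R(\mu\|\nu)=\int\log(d\mu/d\nu)\,d\mu$ if $\mu\ll\nu$, and $+\infty$ otherwise. An opponent replaces $q$ by a stochastic kernel $p$ on $X$ given $K$. The controller then pays

$$r_p(x,a)=\gamma c(x,a)-R_p(x,a),\qquad\text{where } R_p(x,a)=R\bigl(p(\cdot|x,a)\,\|\,q(\cdot|x,a)\bigr).$$

Expectation under $\pi$ and the transition law $p$ is written $\mathcal E_x^{\pi p}$.

DEFINITION 1 ([10]). The set $Q(\pi)$ consists of the kernels $p$ for which there is a constant $C\ge0$ such that

$$\int R_p(x_k,a)\,\pi_k(da|\eta_k)<+\infty\quad\text{and}\quad\int r_p(x_k,a)\,\pi_k(da|\eta_k)\ge-C$$

along all histories $\eta_k$, $k\ge0$, generated by $\pi$ and $p$.

Our arguments hold whether these requirements are read surely or almost surely. For $\beta\in(0,1)$, the upper value of the game and its infimum are

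$$V_\beta(x)=\inf_{\pi\in\Pi}\sup_{p\in Q(\pi)}\sum_{k=0}^\infty\beta^k\mathcal E_x^{\pi p}r_p(x_k,a_k),\qquad m_\beta=\inf_{x\in X}V_\beta(x).\tag{2}$$

## 3. The auxiliary discounted problem

We first derive the equation for $V_\beta$. This is the only place where the game is used.

LEMMA 2. *For every $\beta\in(0,1)$, we have $V_\beta\in U$ and*

$$V_\beta=T(\beta V_\beta).\tag{3}$$

*Moreover, $V_\beta$ is the increasing limit of a sequence of bounded functions $u\in U$, each of which satisfies*

$$u\le T(\beta u).\tag{4}$$

PROOF. Put $v_0=0$ and $v_{j+1}=\min\{j+1,\,T(\beta v_j)\}$. By induction, the $v_j$ are bounded, belong to $U$ and increase. Since $v_j\le v_{j+1}\le T(\beta v_j)$, each satisfies (4). By Lemma 1(b), their limit $v\in U$ satisfies $v=T(\beta v)$. It remains to show that $v=V_\beta$.

Let $u=v_j$, and let $p(dy|x,a)$ be the probability measure proportional to $e^{\beta u(y)}q(dy|x,a)$. By Lemma B(b), $R_p$ is bounded on $K$, so $p\in Q(\pi)$ for every $\pi$. The same lemma turns (4) into

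$$u(x)\le r_p(x,a)+\beta\int_Xu(y)\,p(dy|x,a),\qquad(x,a)\in K.$$

Iterating under any policy $\pi$ gives

$$u(x)\le\sum_{k=0}^{n-1}\beta^k\mathcal E_x^{\pi p}r_p(x_k,a_k)+\beta^n\sup u.$$

Letting $n\to\infty$, we get $v_j\le V_\beta$. Hence $v\le V_\beta$.

Conversely, let $f\in F$ attain the minimum in $T(\beta v)$, and take any $p\in Q(f)$. Almost surely under $f$ and $p$, we have $R_p(x_k,a_k)<+\infty$ and $r_p(x_k,a_k)\ge-C$. So $v=T(\beta v)$ and Lemma B(a) give

$$v(x_k)\ge r_p(x_k,a_k)+\beta\int_Xv(y)\,p(dy|x_k,a_k).$$

All terms are bounded below, so we may take expectations and iterate. As $v\ge0$, this yields

$$v(x)\ge\sum_{k=0}^{n-1}\beta^k\mathcal E_x^{fp}r_p(x_k,a_k).$$

Letting $n\to\infty$ and taking the supremum over $p\in Q(f)$, we get $v\ge V_\beta$. □

The next estimate takes the place of the Tauberian argument.

LEMMA 3. *If $\gamma J(x,\pi)<\lambda<+\infty$, then $G:=\sum_{n\ge0}E_x^\pi e^{S_n-n\lambda}$ is finite, and*

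$$V_\beta(x)\le\frac{\lambda}{1-\beta}+\log G\qquad\text{for all }\beta\in(0,1).\tag{5}$$

PROOF. The series converges by the root test. Let $u\in U$ be bounded and satisfy (4). Put $M=\lambda/(1-\beta)$ and $\varphi=1+e^{u-M}$. Since $t^\beta\le1+t$ for $t\ge0$, we have $e^{\beta(u-M)}\le\varphi$. Subtract $M=\lambda+\beta M$ from both sides of (4) and exponentiate. This gives

$$\varphi(z)\le1+e^{\gamma c(z,a)-\lambda}\int_X\varphi(y)\,q(dy|z,a),\qquad(z,a)\in K.$$

With $Z_n=e^{S_n-n\lambda}$, it follows that

$$E_x^\pi[Z_n\varphi(x_n)]\le E_x^\pi Z_n+E_x^\pi[Z_{n+1}\varphi(x_{n+1})].$$

Consequently $\varphi(x)\le G+(\sup\varphi)\,E_x^\pi Z_n$ for every $n$. The last term tends to $0$, because $G$ is finite. Thus $u(x)\le M+\log G$. By Lemma 2, $V_\beta$ is a limit of such functions $u$, and (5) follows. □

Under (**G**), Lemma 3 applies to at least one pair $(x,\pi)$. Since $0\le m_\beta\le V_\beta(x)$, the numbers $(1-\beta)m_\beta$ are bounded on $(0,1)$. Every $\lambda>\gamma\rho$ can be used in (5) for a suitable pair, so

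$$\widehat l:=\limsup_{\beta\uparrow1}\,(1-\beta)m_\beta\le\gamma\rho.\tag{6}$$

## 4. The risk-sensitive control problem

Assume (**G**). Then $m_\beta$ is finite, and we can define $h_\beta=V_\beta-m_\beta\ge0$. The boundedness assumption of [10] is the following.

CONDITION (**B**). $\sup_{\beta\in(0,1)}h_\beta(x)<+\infty$ at every state $x$.

We use only this consequence of it.

CONDITION (**B′**). $\liminf_{\beta\uparrow1}h_\beta(x)<+\infty$ at every state $x$.

THEOREM 1. *Let $\gamma>0$. Assume* (**G**), *either* (**W**) *or* (**S**), *and* (**B**) *or merely* (**B′**). *Let $\widehat l$ be given by* (6). *Then there are a function $h:X\to[0,+\infty)$, lower semicontinuous under* (**W**) *and Borel under* (**S**), *and a policy $\widehat f\in F$ such that, for all $x\in X$,*

$$\begin{aligned}h(x)+\widehat l&\ge\min_{a\in A(x)}\Bigl[\gamma c(x,a)+\log\int_Xe^{h(y)}q(dy|x,a)\Bigr]\\&=\gamma c(x,\widehat f(x))+\log\int_Xe^{h(y)}q(dy|x,\widehat f(x))\end{aligned}\tag{7}$$

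*and*

$$\frac{\widehat l}{\gamma}=\inf_{\pi\in\Pi}J(x,\pi)=J(x,\widehat f).\tag{8}$$

PROOF. Subtracting $m_\beta$ from (3) gives

$$h_\beta=T(\beta h_\beta)-(1-\beta)m_\beta.\tag{9}$$

Take any sequence $\beta_k\uparrow1$ in $(0,1)$, and put $l_k=\sup_{\beta_k\le\beta<1}(1-\beta)m_\beta$. These numbers are finite and decrease to $\widehat l$. Define

$$g_0=0,\qquad g_{k+1}=\bigl(T(\beta_kg_k)-l_k\bigr)^+.\tag{10}$$

By Lemma 1(a), each $g_k$ belongs to $U$. We have $g_1\ge g_0$, the $\beta_k$ increase and the $l_k$ decrease. So the $g_k$ increase, by induction, to some $h\in U$.

We claim that

$$g_k\le h_\beta\qquad\text{whenever }\beta_k\le\beta<1.\tag{11}$$

This is clear for $k=0$. If it holds for $k$ and $\beta\ge\beta_{k+1}$, then $\beta_kg_k\le\beta h_\beta$ and $l_k\ge(1-\beta)m_\beta$. By (9),

$$g_{k+1}\le\bigl(T(\beta h_\beta)-(1-\beta)m_\beta\bigr)^+=h_\beta.$$

This proves (11). Hence $h\le\liminf_{\beta\uparrow1}h_\beta<+\infty$.

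Since $\beta_kg_k\uparrow h$, Lemma 1(b) lets us pass to the limit in (10):

$$h=(Th-\widehat l\,)^+\ge Th-\widehat l.\tag{12}$$

Choosing a minimizer $\widehat f\in F$ for $Th$ by Lemma 1(a), we obtain (7).

By (7), the sequence $E_x^{\widehat f}\exp\{S_n-n\widehat l+h(x_n)\}$ is nonincreasing in $n$. It starts at $e^{h(x)}$, and $h\ge0$, so $E_x^{\widehat f}e^{S_n}\le e^{n\widehat l+h(x)}$. Together with (6), this gives

$$J(x,\widehat f)\le\frac{\widehat l}{\gamma}\le\rho\le\inf_{\pi\in\Pi}J(x,\pi)\le J(x,\widehat f),$$

which is (8). □

## 5. A discussion

We first indicate why the longer steps of [10] can be dropped.

(a) To bound the game value from below, the opponent needs only a bounded solution of the inequality (4), rather than of an equation. The capped iterates $v_j$ are such solutions. So there is no need to solve a family of truncated models and compute their values, as in Proposition 2 and Lemma 1 of [10].

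(b) Lemma 3 works under the original transition law. It replaces the finite horizon entropy estimate (Proposition 1 of [10]) and the Hardy–Littlewood theorem.

(c) The recursion (10) reduces the vanishing discount limit to Lemma 1(b), a fact that [10] already needs for the discounted equation. The two Fatou lemmas (Lemma 3 of [10]), the generalized lower limit with its semicontinuity, and the extraction of subsequences all become unnecessary. Conditions (**W**) and (**S**) enter only through Lemma 1.

The function we have constructed has a simple characterization.

REMARK 1. Under the assumptions of Theorem 1, $h$ is the *smallest* nonnegative Borel solution of $u+\widehat l\ge Tu$. Indeed, if $u$ is such a solution and $g_k\le u$, then $g_{k+1}\le(Tu-\widehat l\,)^+\le u$. In particular, $h$ does not depend on the choice of $\{\beta_k\}$. By (12), equality holds in (7) at every state where $h>0$.

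Our $h$ can differ from the solution constructed in [10], and (7) can be strict where $h$ vanishes.

EXAMPLE 1. Let $X=\{0,1\}$, with a single action and cost $c(x)=x$. Suppose that both states lead to state $1$ with probability one. Then $V_\beta(1)=\gamma/(1-\beta)$ and $V_\beta(0)=m_\beta=\beta\gamma/(1-\beta)$. Hence $\widehat l=\gamma$, while $h_\beta(0)=0$ and $h_\beta(1)=\gamma$ for every $\beta$. The zero function satisfies $u+\widehat l\ge Tu$, so $h\equiv0$ by Remark 1. Thus $h\ne\lim_{\beta\uparrow1}h_\beta$, and (7) is strict at $x=0$.

## APPENDIX

The first lemma is the classical selection theorem; see [3], Corollary 1, and [9], Proposition D.5. The version with infinite values follows by applying the bounded version to $1-e^{-\psi}$.

LEMMA A. *Let $K$ be as in Section* 1. *Let $\psi:K\to[0,+\infty]$ be Borel, with $\psi(x,\cdot)$ lower semicontinuous on $A(x)$ for each $x$. Then there is $f\in F$ such that $\psi(x,f(x))=\min_{a\in A(x)}\psi(x,a)$ for all $x$. In particular, the minimum is a Borel function of $x$. It is lower semicontinuous if $\psi$ is lower semicontinuous on $K$ and $x\mapsto A(x)$ is upper semicontinuous.*

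The second is the Gibbs variational principle; compare [6], Proposition 1.4.2.

LEMMA B. *Let $\nu$ be a probability measure on $X$, and let $u:X\to[0,+\infty]$ be Borel.*

(a) *Every probability measure $\mu$ with $R(\mu\|\nu)<+\infty$ satisfies*

$$\int u\,d\mu-R(\mu\|\nu)\le\log\int e^u\,d\nu.$$

(b) *If $u$ is bounded and $\nu_u$ is the probability measure proportional to $e^u\,d\nu$, then $R(\nu_u\|\nu)\le\sup u$, and equality holds in* (a) *for $\mu=\nu_u$.*

PROOF. For bounded $u$, we have $\log(d\nu_u/d\nu)=u-\log\int e^u\,d\nu$. Integrating this against $\nu_u$ gives (b). Integrating it against $\mu$ gives

$$R(\mu\|\nu)-\int u\,d\mu+\log\int e^u\,d\nu=R(\mu\|\nu_u),$$

and the right-hand side is nonnegative by Jensen's inequality. This proves (a) for bounded $u$. For general $u$, apply it to $\min\{n,u\}$ and let $n\to\infty$. □

## REFERENCES

[1] BISWAS, A. and BORKAR, V. S. (2023). Ergodic risk-sensitive control—A survey. arXiv:2301.00224.

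[2] BRIM, L., CHALOUPKA, J., DOYEN, L., GENTILINI, R. and RASKIN, J.-F. (2011). Faster algorithms for mean-payoff games. *Form. Methods Syst. Des.* **38** 97–118.

[3] BROWN, L. D. and PURVES, R. (1973). Measurable selections of extrema. *Ann. Statist.* **1** 902–912.

[4] CAVAZOS-CADENA, R. and SALEM-SILVA, F. (2010). The discounted method and equivalence of average criteria for risk-sensitive Markov decision processes on Borel spaces. *Appl. Math. Optim.* **61** 167–190.

[5] DI MASI, G. B. and STETTNER, Ł. (1999). Risk-sensitive control of discrete-time Markov processes with infinite horizon. *SIAM J. Control Optim.* **38** 61–78.

[6] DUPUIS, P. and ELLIS, R. S. (1997). *A Weak Convergence Approach to the Theory of Large Deviations.* Wiley, New York.

[7] FEINBERG, E. A., KASYANOV, P. O. and ZADOIANCHUK, N. V. (2012). Average cost Markov decision processes with weakly continuous transition probabilities. *Math. Oper. Res.* **37** 591–607.

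[8] HERNÁNDEZ-HERNÁNDEZ, D. and MARCUS, S. I. (1999). Existence of risk-sensitive optimal stationary policies for controlled Markov processes. *Appl. Math. Optim.* **40** 273–285.

[9] HERNÁNDEZ-LERMA, O. and LASSERRE, J. B. (1996). *Discrete-Time Markov Control Processes: Basic Optimality Criteria.* Springer, New York.

[10] JAŚKIEWICZ, A. (2007). Average optimality for risk-sensitive control with general state space. *Ann. Appl. Probab.* **17** 654–675. arXiv:0704.0394.

[11] SCHÄL, M. (1975). Conditions for optimality in dynamic programming and for the limit of $n$-stage optimal policies to be optimal. *Z. Wahrsch. Verw. Gebiete* **32** 179–196.

[12] SCHÄL, M. (1993). Average optimality in dynamic programming with general state space. *Math. Oper. Res.* **18** 163–172.

[13] WILLEMS, J. C. (1972). Dissipative dynamical systems. Part I: General theory. *Arch. Rational Mech. Anal.* **45** 321–351.
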